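# Defects of limiting normals to a complementarity set in Dirichlet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limiting normal to the complementarity set of non-negative functions is a weak limit of Fréchet normals. We determine all these limits, together with the exact amounts by which strong convergence can fail. The result holds in every symmetric regular Dirichlet space that embeds compactly into $L^2$ and satisfies a condition on its capacity, and we show that this condition is necessary. It covers $H_0^1(\Omega)$ for bounded open $\Omega\subset\mathbb R^d$, $d\ge2$, and the fractional Sobolev spaces of order $s\in(0,1)$, $2s\le d$. In these spaces we obtain formulas for the limiting normal cone, for its strong and mixed variants, and for the coderivatives of the obstacle problem.

**Keywords:** limiting normal cone, M-stationarity, C-stationarity, obstacle problem, Dirichlet form

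**MSC:** 49J53, 31C25, 35B27

## 1. Introduction

The subject of this paper is the complementarity set
$$\mathbb K:=\{(y,\lambda)\in V\times V^\star: y\ge0,\ \lambda\le0,\ \langle\lambda,y\rangle=0\}.$$
Here, $V$ is a symmetric regular Dirichlet space which embeds compactly into $L^2$, see Section 2.1. The model case is $V=H_0^1(\Omega)$ with $\Omega\subset\mathbb R^d$ open and bounded.

The set $\mathbb K$ encodes the obstacle problem. Let $A:V\to V^\star$ be the Riesz isomorphism, so that $A=-\Delta$ in the model case. The solution $y=\mathcal S(u)$ for a right-hand side $u\in V^\star$ is determined by $(y,u-Ay)\in\mathbb K$. For the optimal control of this problem, variational analysis produces multipliers $(\nu,w)$ in the limiting normal cone $\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$, see [Hintermüller, Mordukhovich, Surowiec, 2014; Wachsmuth, 2016]. Membership in this cone means that there are sequences with
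$$(y_n,\lambda_n)\in\mathbb K,\quad (\nu_n,w_n)\in\widehat{\mathcal N}_{\mathbb K}(y_n,\lambda_n),\quad (y_n,\lambda_n)\to(\bar y,\bar\lambda),\quad(\nu_n,w_n)\rightharpoonup(\nu,w),\tag{1.1}$$
where $\widehat{\mathcal N}_{\mathbb K}$ is the Fréchet normal cone.

In the model case, $\mathcal N_{\mathbb K}$ is contained in the cone $\mathcal N^{\rm weak}_{\mathbb K}$ of weak stationarity [Wachsmuth, 2016]. If $d=1$, its elements are even M-stationary [Jarušek, Outrata, 2007; Wachsmuth, 2016]. For $d\ge2$, the closest earlier result is [Harder, Wachsmuth, 2018, Theorem 4.9], see also [Harder, 2021]. It states that $\mathcal N_{\mathbb K}$ and $\mathcal N^{\rm weak}_{\mathbb K}$ have the same elements in $L^p(\Omega)\times H_0^1(\Omega)$ whenever $p\in(1,2)$ and $L^p(\Omega)\hookrightarrow H^{-1}(\Omega)$. That paper leaves open what the whole cone is and whether it equals $\mathcal N^{\rm weak}_{\mathbb K}$. Pointwise defined sets in Lebesgue spaces are treated in [Mehlitz, Wachsmuth, 2016].

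We answer a finer question. Call $(a,b,c)$ a *defect* of $(\nu,w)$ if some sequences (1.1) satisfy
$$\|\nu_n-\nu\|\to a,\qquad\|w_n-w\|\to b,\qquad\langle\nu_n-\nu,w_n-w\rangle\to c.\tag{1.2}$$
Two numbers $P,Q\in[0,\infty]$ measure how much $(\nu,w)$ violates the sign conditions of M-stationarity. They are defined in (2.7), and for functions $\nu$ with $|\nu|\in V^\star$ they are $P=\int(\nu w)^+$ and $Q=\int\nu^+w^-$. Assume the capacity condition (H) of Section 2.1, which holds if points have capacity zero. Our main result, Theorem 4.5, says that $(a,b,c)$ is a defect of $(\nu,w)$ if and only if $(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda)$ and
$$2Q-ab\ \le\ c\ \le\ \min\{ab-2P,\ -\langle\nu,w\rangle\}.\tag{1.3}$$
The same inequalities thus govern local and nonlocal operators in all admissible dimensions. Under (H), they have the following consequences.

- The limiting normal cone consists of the weakly stationary pairs with $P<\infty$. The least possible value of $\liminf\|\nu_n-\nu\|\,\|w_n-w\|$ is exactly $P+Q$.
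- If $\nu_n$, or $w_n$, or both are required to converge strongly, the resulting cone is exactly the cone of M-stationarity.
- The mixed coderivative of $\mathcal S$ is described by $P=0$, which is the sign condition of C-stationarity.

We also prove that the characterization (1.3) is false in every space which violates (H).

As in [Harder, Wachsmuth, 2018], we concentrate $\nu_n$ on small holes on which $w_n$ vanishes. That paper relies on the homogenization result of [Cioranescu, Murat, 1997]. General measures are approximated by holes in [Dal Maso, Mosco, 1987; Dal Maso, Malusa, 1995], and we borrow the idea of matching the capacity of a hole with the mass which it replaces. Since a Dirichlet space has no cubes or scaling, we insert the holes one at a time and use the ordering principle of [Brezis, Browder, 1976]. No homogenization theorem is needed.

The paper is organized as follows. Section 2 collects the tools. Section 3 shows that every defect satisfies (1.3), and Section 4 proves the converse. The consequences and the necessity of (H) are the topic of Section 5. Two standard lemmas are proved in Appendix A.

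## 2. Preliminaries

Let $X\neq\emptyset$ be a locally compact separable metric space with a Radon measure $m$ of full support. Let $(\mathcal E,V)$ be a symmetric regular Dirichlet form on $L^2:=L^2(X,m)$. Our standing assumption is that $V$, with the norm $\|v\|:=\mathcal E(v,v)^{1/2}$, is a Hilbert space which embeds compactly into $L^2$.

The dual norm is also denoted by $\|\cdot\|$, and $\langle Au,v\rangle=\mathcal E(u,v)$. We write $K:=\{v\in V:v\ge0\}$ and $V_+^\star:=-K^\circ$, where $^\circ$ denotes the polar cone. The symbols $\wedge$ and $\vee$ stand for the pointwise minimum and maximum.

### 2.1. Dirichlet spaces and capacity

The following facts can be found in [Fukushima, Oshima, Takeda, 2011, Sections 1.4, 2.1, 2.2]. We use the capacity associated with $\|\cdot\|$, and call sets of capacity zero *polar*.

**(D1)** $V$ is a lattice and $\||v|\|\le\|v\|$. If $f\wedge g=0$, then $\mathcal E(f,g)\le0$. For all $f,g\in V$,
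$$\|f\vee g\|^2+\|f\wedge g\|^2\le\|f\|^2+\|g\|^2.$$
For $t>0$ we have $\|(v-t)^+\|\le\|v\|$, and $(v-t)^+\to v^+$ in $V$ as $t\downarrow0$. The space $V\cap C_c(X)$ is dense in $V$ and in $C_c(X)$.

**(D2)** Each $v\in V$ has a real-valued, Borel, quasi-continuous representative, which we always use. Inequalities between elements of $V$ hold a.e. if and only if they hold quasi-everywhere (q.e.). A convergent sequence in $V$ has a q.e. convergent subsequence. The capacity satisfies $\operatorname{cap}(B)=\inf\{\|v\|^2:v\ge1\text{ q.e. on }B\}$. It is countably subadditive, outer regular, and inner regular on Borel sets.

**(D3)** Each $\mu\in V_+^\star$ is a Radon measure which vanishes on polar sets, and $\langle\mu,v\rangle=\int v\,\mathrm d\mu$ for $v\in V$. A measure $0\le\mu'\le\mu$, such as a restriction $\mu|_B$, belongs to $V_+^\star$ and has $\|\mu'\|\le\|\mu\|$.

**(D4)** A compact set $E$ has an equilibrium potential $e\in K$ with $e=1$ q.e. on $E$. The measure $\pi:=Ae\in V_+^\star$ is concentrated on $E$, and $\pi(E)=\|e\|^2=\operatorname{cap}(E)$.

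A set $O$ is *quasi-open* if there are open sets $G$ of arbitrarily small capacity for which $O\cup G$ is open. Preimages of open intervals under elements of $V$ are quasi-open, and so are their finite intersections. Our capacity condition is the following.

> **(H)** Every non-polar quasi-open set contains compact sets of arbitrarily small positive capacity.

It holds if all points are polar, see Lemma A.2. Therefore, the standing assumption and (H) are satisfied by the following spaces, where $\Omega\subset\mathbb R^d$ is open and bounded.

- $H_0^1(\Omega)$ for $d\ge2$, with the energy of any symmetric, bounded, uniformly elliptic coefficient matrix.
- The closure $\widetilde H^s(\Omega)$ of $C_c^\infty(\Omega)$ in the Gagliardo norm on $\mathbb R^d$, for $0<s<1$ and $2s\le d$.
- $H^1(\Omega)$ and $H^{1/2}(\partial\Omega)$ for Lipschitz domains and $d\ge2$. The latter space, with the quotient norm, corresponds to the scalar Signorini problem.

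A bounded sequence in $V$ converges weakly if and only if it converges in $L^2$. Hence, $\wedge$ and $\vee$ are weakly sequentially continuous. The next lemma shows that the sign property in (D1) is inherited by the remainders of weakly convergent sequences.

**Lemma 2.1.** If $f_n\rightharpoonup f$ and $g_n\rightharpoonup g$ in $V$ and $f_n\wedge g_n=0$, then $\limsup\mathcal E(f_n-f,g_n-g)\le0$.

*Proof.* We have $f\wedge g=0$, $\hat f_n:=f_n\wedge f\rightharpoonup f$ and $\hat g_n:=g_n\wedge g\rightharpoonup g$. Apply (D1) to the pairs $(f_n-\hat f_n,g_n)$, $(\hat f_n,g_n-\hat g_n)$ and $(f-\hat f_n,g-\hat g_n)$. This gives
$$\mathcal E(f_n,g_n)\le\mathcal E(\hat f_n,\hat g_n)\le\mathcal E(f,\hat g_n)+\mathcal E(\hat f_n,g)-\mathcal E(f,g)\to\mathcal E(f,g).$$
The claim follows since $\mathcal E(f_n-f,g_n-g)=\mathcal E(f_n,g_n)-\mathcal E(f,g)+o(1)$. ∎

The lattice operations are also strongly continuous. This follows from Lemma 2.1 and the identity $\||v_n|-|v|\|^2=\|v_n-v\|^2+4\mathcal E(v_n^+-v^+,v_n^--v^-)$.

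### 2.2. Tangent and normal cones

For $y\in K$, let $\mathcal M(y):=\{\mu\in V_+^\star:\langle\mu,y\rangle=0\}$. These are the measures in $V_+^\star$ which are concentrated on $\{y=0\}$. The tangent cone of $K$ satisfies
$$\mathcal T_K(y)=\{z\in V:z\ge0\text{ q.e. on }\{y=0\}\},\qquad\mathcal T_K(y)^\circ=-\mathcal M(y).\tag{2.1}$$
Moreover,
$$\text{every }z\in K\text{ with }z=0\text{ q.e. on }\{y=0\}\text{ is a limit of functions }0\le z_k\le t_ky,\ t_k>0.\tag{2.2}$$

The Fréchet normal cone at $(y,\lambda)\in\mathbb K$ consists of all $(\nu,w)\in V^\star\times V$ with
$$\langle\nu,y'-y\rangle+\langle\lambda'-\lambda,w\rangle\le o(\|y'-y\|+\|\lambda'-\lambda\|)\qquad\text{for }(y',\lambda')\in\mathbb K.$$
In terms of the critical cone $\mathcal K(y,\lambda):=\{z\in\mathcal T_K(y):\langle\lambda,|z|\rangle=0\}$, it is given by
$$\widehat{\mathcal N}_{\mathbb K}(y,\lambda)=\mathcal K(y,\lambda)^\circ\times\mathcal K(y,\lambda).\tag{2.3}$$
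These facts go back to [Mignot, 1976] and, for (2.3), to [Wachsmuth, 2015] and [Franke, Mehlitz, Pilecka, 2018]. Lemma A.1 contains a proof. From (2.3) we read off that
$$(\nu,w)\in\widehat{\mathcal N}_{\mathbb K}(y,\lambda),\quad -w^-\le z\le|w|\quad\Longrightarrow\quad\langle\nu,z\rangle\le0.\tag{2.4}$$

### 2.3. Stationarity concepts

Fix $(\bar y,\bar\lambda)\in\mathbb K$ and put $\mathcal A:=\{\bar y=0\}$. Let $\mathcal A_s\subset\mathcal A$ be the quasi-support of $\bar\lambda$. Its defining property is that $\langle\bar\lambda,|z|\rangle=0$ if and only if $z=0$ q.e. on $\mathcal A_s$, see [Fukushima, Oshima, Takeda, 2011, Section 4.6]. The cone of weak stationarity is
$$\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda):=\{z\in V:z=0\text{ q.e. on }\mathcal A\}^\circ\times\{w\in V:\langle\bar\lambda,|w|\rangle=0\}.\tag{2.5}$$

Following [Wachsmuth, 2016], the cone $\mathcal N^{\rm M}_{\mathbb K}(\bar y,\bar\lambda)$ of M-stationarity is the union of the sets $\hat{\mathcal K}^\circ\times\hat{\mathcal K}$, where
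$$\hat{\mathcal K}=\{z\in V:z\ge0\text{ q.e. on }\hat{\mathcal B},\ z=0\text{ q.e. on }\mathcal A_s\cup\hat{\mathcal A}_s\}\tag{2.6}$$
and $\hat{\mathcal B},\hat{\mathcal A}_s$ range over the disjoint subsets of $\mathcal A\setminus\mathcal A_s$.

For $\nu\in V^\star$ and $g\in K$ we use the Riesz–Kantorovich expressions
$$\nu_\pm[g]:=\sup\{\pm\langle\nu,z\rangle:z\in V,\ 0\le z\le g\}\in[0,\infty].$$
The substitution $z\mapsto g-z$ gives $\nu_+[g]=\nu_-[g]+\langle\nu,g\rangle$. To a pair $(\nu,w)$ we associate
$$P:=\nu_+[w^+]+\nu_-[w^-],\qquad Q:=\nu_+[w^-],\qquad R:=\nu_-[w^+].\tag{2.7}$$
If $P$ is finite, then so are $Q$ and $R$, and
$$-\langle\nu,w\rangle=Q+R-P.\tag{2.8}$$

### 2.4. Defects

We denote by $\mathcal D(\bar y,\bar\lambda;\nu,w)$ the set of all $(a,b,c)\in[0,\infty)^2\times\mathbb R$ for which there are sequences with (1.1) and (1.2). By passing to subsequences, $(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$ if and only if this set is nonempty.

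**Lemma 2.2.** Suppose that $(y_k,\lambda_k,\nu_k,w_k)\to(\bar y,\bar\lambda,\nu,w)$ strongly and that triples from $\mathcal D(y_k,\lambda_k;\nu_k,w_k)$ converge to $(a,b,c)$. Then $(a,b,c)\in\mathcal D(\bar y,\bar\lambda;\nu,w)$.

*Proof.* From the sequence which realizes the $k$-th triple, pick a member $(y_k',\lambda_k',\nu_k',w_k')$ such that the errors in (1.2) and the numbers
$$\|y_k'-y_k\|,\quad\|\lambda_k'-\lambda_k\|,\quad\|w_k'-w_k\|_{L^2},\quad\|A^{-1}(\nu_k'-\nu_k)\|_{L^2}$$
are at most $1/k$. The pairs $(\nu_k',w_k')$ are bounded, so they converge weakly to $(\nu,w)$. They realize $(a,b,c)$. ∎

## 3. The upper estimate

This section does not use (H). The idea is to test $\nu_n$ with truncations of $w_n$. Lemma 2.1 controls the energy of these truncations without any loss in the constant.

**Theorem 3.1.** If $(a,b,c)\in\mathcal D(\bar y,\bar\lambda;\nu,w)$, then $(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda)$ and (1.3) holds.

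*Proof.* Let sequences with (1.1) and (1.2) be given.

**Step 1** (Weak stationarity)**:** This step adapts [Wachsmuth, 2016, Lemma 4.4]. From $\langle\lambda_n,|w_n|\rangle=0$ and $|w_n|\rightharpoonup|w|$ we get $\langle\bar\lambda,|w|\rangle=0$. If $0\le z\le t\bar y$, then $z\wedge ty_n\to z$ and $\pm(z\wedge ty_n)\in\mathcal K(y_n,\lambda_n)$. Thus $\langle\nu,z\rangle=0$. By (2.2), $\nu$ annihilates every function which vanishes q.e. on $\mathcal A$.

Moreover, $\langle\nu_n,w_n\rangle\le0$ yields $c\le-\langle\nu,w\rangle$.

**Step 2** (Truncations)**:** Fix $z_1,z_2\in V$ with $0\le z_1\le w^+$ and $0\le z_2\le w^-$. We set
$$f_n:=z_1\wedge w_n^+,\quad f_n':=w_n^+-f_n,\quad g_n:=z_2\wedge w_n^-,\quad g_n':=w_n^--g_n,\quad u_n:=A^{-1}\nu_n.$$
These sequences converge weakly, with $f_n\rightharpoonup z_1$ and $g_n\rightharpoonup z_2$. After passing to a subsequence, the limit
$$[\varphi_n,\psi_n]:=\lim\mathcal E(\varphi_n-\varphi,\psi_n-\psi)$$
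exists whenever $\varphi_n\rightharpoonup\varphi$ and $\psi_n\rightharpoonup\psi$ are linear combinations of these five sequences and of constant sequences. The bracket is a positive semidefinite symmetric bilinear form, and it vanishes if one argument is constant. We have $[u_n,u_n]=a^2$, $[w_n,w_n]=b^2$ and $[u_n,w_n]=c$.

Since $(z_1-f_n)\wedge f_n'=0$, Lemma 2.1 gives $[f_n,f_n']\ge0$. Likewise, $[g_n,g_n']\ge0$. The same lemma shows that the bracket of $f_n$ or $f_n'$ with $g_n$ or $g_n'$ is non-positive. Therefore,
$$[f_n-g_n,\ f_n'-g_n']\ge0,\qquad[g_n,\ g_n'-f_n-f_n']\ge0.\tag{3.1}$$

**Step 3** (The estimates)**:** Let either $(h_n,s)=(f_n-g_n,1)$ or $(h_n,s)=(g_n,-1)$, and let $h$ be the weak limit of $h_n$. In both cases, (3.1) reads $[h_n,sw_n-h_n]\ge0$. Consequently,
$$[sw_n-2h_n,sw_n-2h_n]=b^2-4[h_n,sw_n-h_n]\le b^2.$$
By (2.4) we have $\langle\nu_n,h_n\rangle\le0$, and hence $\langle\nu,h\rangle+[u_n,h_n]\le0$. The Cauchy–Schwarz inequality now gives
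$$2\langle\nu,h\rangle\le[u_n,sw_n-2h_n]-sc\le ab-sc.$$
Taking suprema over $z_1$ and $z_2$, we obtain $2P\le ab-c$ and $2Q\le ab+c$. ∎

## 4. The construction of all defects

We start with a supply of Fréchet normals. The perturbation of the base point is taken from the proof of [Harder, Wachsmuth, 2018, Theorem 4.9].

**Lemma 4.1.** Let $(y,\lambda)\in\mathbb K$, $\sigma,\tau\in\mathcal M(y)$ and $w\in V$ satisfy
$$\langle\lambda,|w|\rangle=\langle\sigma,|w|\rangle=\langle\tau,w^-\rangle=0.$$
For every $\varepsilon>0$, the point $(y+\varepsilon w^-,\lambda-\varepsilon\sigma)$ lies in $\mathbb K$, and $(\sigma-\tau,w)$ is a Fréchet normal at this point.

*Proof.* The measures $-\lambda,\sigma,\tau$ belong to $\mathcal M(y+\varepsilon w^-)$, so the point lies in $\mathbb K$. By (2.1), $w$ belongs to its critical cone. Every $z$ in this cone has $\langle\sigma,|z|\rangle=0$ and $\langle\tau,z\rangle\ge0$. Now apply (2.3). ∎

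The next lemma is the core of the construction. It replaces a measure $\mu$ and a function $g$ by a complementary pair $\gamma_n$, $g-v_n$, at the exact cost $\langle\mu,g\rangle$. The functions $v_n$ play the role of the correctors in [Cioranescu, Murat, 1997].

**Lemma 4.2.** Assume (H). Let $g\in K$, and let $\mu\in V_+^\star$ be concentrated on a quasi-open Borel set $O$. Then there are $v_n\in V$ and measures $\gamma_n\in V_+^\star$ concentrated on $O$ such that
$$0\le v_n\le g,\quad\langle\gamma_n,g-v_n\rangle=0,\quad v_n\rightharpoonup0,\quad\|v_n\|^2\to\langle\mu,g\rangle,\quad\|\gamma_n-\mu-Av_n\|\to0.$$

*Proof.* The part $\mu|_{\{g=0\}}$ can be added to $\gamma_n$ at the end. So we assume that $\mu$ is concentrated on $O\cap\{g>0\}$.

Fix $n$. Let $\|v\|_n^2:=\|v\|^2+n\|v\|_{L^2}^2$, with inner product $(\cdot,\cdot)_n$. We call $(\mu',\gamma,v)\in V_+^\star\times V_+^\star\times K$ *admissible* if $\mu'\le\mu$, the measure $\gamma$ is concentrated on $O$, $v\ge g$ holds $\gamma$-a.e., and
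$$\max\big\{\|A^{-1}(\gamma-\mu')\|_n^2,\ \|v\|_n^2\big\}\le\big(1+\tfrac1n\big)\langle\mu',g\rangle.\tag{4.1}$$
The *value* of the triple is $\langle\mu',g\rangle$. Triples are ordered componentwise, and $(0,0,0)$ is admissible.

**Step 1** (Adding one hole)**:** We show that an admissible triple with $\mu'\neq\mu$ lies below an admissible triple of strictly larger value.

Let $\varepsilon:=1/(5n)$, and define $z\in V$ by
$$\langle\eta,z\rangle=(A^{-1}(\gamma-\mu'),A^{-1}\eta)_n\qquad\text{for all }\eta\in V^\star.$$
The quasi-open sets
$$O':=O\cap\{r<g<(1+\varepsilon)r\}\cap\{|z-t|<\varepsilon r\},\qquad r,t\in\mathbb Q,\ r>0,$$
cover $O\cap\{g>0\}$. We fix one of them with $\kappa:=(\mu-\mu')(O')>0$. It is non-polar, and $\kappa\le\langle\mu,g\rangle/r$ is finite. Thus $\hat\mu:=\kappa^{-1}(\mu-\mu')|_{O'}$ is a probability measure in $V_+^\star$.

By (H), there are compact sets $E_k\subset O'$ with $0<\delta_k:=\operatorname{cap}(E_k)\to0$. Let $e_k,\pi_k$ be given by (D4). We consider the triple
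$$\big(\mu'+r\delta_k\hat\mu,\quad\gamma+r\pi_k,\quad v\vee(1+\varepsilon)re_k\big).\tag{4.2}$$
Its first entry is at most $\mu$ once $r\delta_k\le\kappa$. Its second entry is concentrated on $O$. Its third entry is at least $g$, both $\gamma$-a.e. and q.e. on $E_k$. Its value exceeds the old value by at least $r^2\delta_k$. It remains to check (4.1).

For $\varphi\in V\cap C_c(X)$ we have $|\mathcal E(e_k,\varphi)|\le\delta_k\|\varphi\|_\infty$. Hence, the unit vectors $e_k/\sqrt{\delta_k}$ tend to zero weakly in $V$, and so strongly in $L^2$. This means that $\|e_k\|_n^2=(1+o(1))\delta_k$ as $k\to\infty$. By (D1),
$$\|v\vee(1+\varepsilon)re_k\|_n^2\le\|v\|_n^2+\big((1+\varepsilon)^2+o(1)\big)r^2\delta_k.$$

The signed measure $\eta_k:=\pi_k-\delta_k\hat\mu$ is concentrated on $O'$, has total mass zero, and has variation at most $2\delta_k$. Thus
$$|\langle\eta_k,z\rangle|=\Big|\int(z-t)\,\mathrm d\eta_k\Big|\le2\varepsilon r\delta_k.$$
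Further, $\|A^{-1}\eta_k\|_n=\|e_k\|_n+O(\delta_k)$. Expanding the square gives
$$\|A^{-1}(\gamma-\mu'+r\eta_k)\|_n^2\le\|A^{-1}(\gamma-\mu')\|_n^2+\big(1+4\varepsilon+o(1)\big)r^2\delta_k.$$
Since $(1+\varepsilon)^2\le1+4\varepsilon<1+1/n$, the triple (4.2) is admissible for large $k$.

**Step 2** (Exhaustion)**:** Start with $T_0:=(0,0,0)$. Given $T_k$, choose an admissible $T_{k+1}\ge T_k$ whose value is within $2^{-k}$ of the supremum of the values of all admissible triples above $T_k$.

By (4.1) and (D3), the three components are bounded in $V^\star$, $V^\star$ and $V$. They are increasing, so they converge weakly to a triple $T=(\mu',\gamma,v)\ge T_k$. By monotone convergence, $\gamma$ is the setwise limit of the second components. Hence, $\gamma$ is concentrated on $O$, and $v\ge g$ holds $\gamma$-a.e. Inequality (4.1) persists by weak lower semicontinuity. So $T$ is admissible.

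By construction, no admissible triple above $T$ has a larger value. Step 1 implies $\mu'=\mu$. We write $T=(\mu,\gamma_n,\tilde v_n)$.

**Step 3** (The limit $n\to\infty$)**:** Put $S:=\langle\mu,g\rangle$. By (4.1), the sequences $A^{-1}(\gamma_n-\mu)$ and $\tilde v_n$ are bounded in $V$ and tend to zero in $L^2$. Thus $\gamma_n\rightharpoonup\mu$ and $\tilde v_n\rightharpoonup0$. Also, $\limsup\|\gamma_n-\mu\|^2\le S$.

The functions $v_n:=\tilde v_n\wedge g$ satisfy $0\le v_n\le g$, $v_n\rightharpoonup0$, and $v_n=g$ $\gamma_n$-a.e. Using (D1) and $\tilde v_n\vee g\rightharpoonup g$, we get
$$\limsup\|v_n\|^2\le\limsup\big(\|\tilde v_n\|^2+\|g\|^2-\|\tilde v_n\vee g\|^2\big)\le S.$$
On the other hand,
$$\langle\gamma_n-\mu,v_n\rangle=\langle\gamma_n,g\rangle-\langle\mu,v_n\rangle\to S.$$
Therefore, $\limsup\|\gamma_n-\mu-Av_n\|^2\le S-2S+S=0$. Finally, $\|v_n\|^2=\langle\gamma_n-\mu,v_n\rangle+o(1)\to S$. ∎

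Four applications of this lemma give a family of defects for differences of measures.

**Lemma 4.3.** Assume (H). Let $(y,\lambda)\in\mathbb K$, $\sigma,\tau\in\mathcal M(y)$, $\theta\in[0,1]$, and let $w\in V$ satisfy $\langle\lambda,|w|\rangle=0$. Set
$$p:=\langle\sigma,w^+\rangle+\langle\tau,w^-\rangle,\qquad q:=\langle\sigma,w^-\rangle+\theta\langle\tau,w^+\rangle.$$
Then $(\sqrt{p+q},\sqrt{p+q},q-p)\in\mathcal D(y,\lambda;\sigma-\tau,w)$.

*Proof.* We use the measures
$$\mu_1:=\sigma|_{\{w>0\}},\quad\mu_2:=\tau|_{\{w<0\}},\quad\mu_3:=\sigma|_{\{w<0\}},\quad\mu_4:=\theta\tau|_{\{w>0\}}$$
and the signs $(s_1,\dots,s_4):=(1,-1,-1,1)$ and $(t_1,\dots,t_4):=(1,-1,1,-1)$. With $\kappa_j:=\langle\mu_j,|w|\rangle$, we have $p=\kappa_1+\kappa_2$ and $q=\kappa_3+\kappa_4$.

Fix $n$ and put $w_n^0:=w$. For $j=1,\dots,4$ in turn, we apply Lemma 4.2 to
$$\mu_j,\qquad g_n^j:=(s_jw_n^{j-1})^+,\qquad O_n^j:=\{s_jw>0\}\cap\{y<1/n\}.$$
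From the resulting sequence we pick a member $(\gamma_n^j,v_n^j)$ for which
$$\|v_n^j\|_{L^2},\quad\big|\|v_n^j\|^2-\langle\mu_j,g_n^j\rangle\big|,\quad\|\gamma_n^j-\mu_j-Av_n^j\|,\quad|\mathcal E(v_n^j,v_n^i)|\ \ (i<j)$$
are all at most $1/n$. Then we set $w_n^j:=w_n^{j-1}-s_jv_n^j$.

Since $0\le v_n^j\le g_n^j$, we have $(w_n^j)^\pm\le(w_n^{j-1})^\pm$. In particular, $g_n^j\le|w|$, so the $v_n^j$ are bounded in $V$. As $n\to\infty$, it follows that
$$v_n^j\rightharpoonup0,\qquad g_n^j\rightharpoonup(s_jw)^+,\qquad\|v_n^j\|^2\to\kappa_j.$$

On $O_n^j$ we have $|w_n^j|=g_n^j-v_n^j$. Hence, $w_n:=w_n^4$ vanishes $\gamma_n^j$-a.e. for each $j$. We define $y_n:=(y-1/n)^+$ and
$$\sigma_n:=\sigma|_{\{w=0\}}+\gamma_n^1+\gamma_n^3,\qquad\tau_n:=\tau|_{\{w=0\}}+(1-\theta)\tau|_{\{w>0\}}+\gamma_n^2+\gamma_n^4.$$
Then $(y_n,\lambda)\in\mathbb K$ and $\sigma_n,\tau_n\in\mathcal M(y_n)$. Moreover,
$$\langle\lambda,|w_n|\rangle=\langle\sigma_n,|w_n|\rangle=\langle\tau_n,w_n^-\rangle=0.$$
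By Lemma 4.1, $(\sigma_n-\tau_n,w_n)$ is a Fréchet normal at $(y_n+w_n^-/n,\ \lambda-\sigma_n/n)$. These points converge to $(y,\lambda)$ because $w_n$ and $\sigma_n$ are bounded. Finally,
$$w_n-w=-\sum_js_jv_n^j,\qquad(\sigma_n-\tau_n)-(\sigma-\tau)=\sum_jt_jAv_n^j+o(1)\quad\text{in }V^\star.$$
The four sequences $v_n^j$ are weakly null and asymptotically orthogonal. So (1.2) holds with $a^2=b^2=\sum_j\kappa_j=p+q$ and $c=-\sum_js_jt_j\kappa_j=q-p$. ∎

A general multiplier need not be a difference of measures. It can, however, be approximated by such differences without changing the numbers in (2.7) in the limit.

**Lemma 4.4.** Let $(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda)$ with $P<\infty$. Then there are $\sigma_k,\tau_k\in\mathcal M(\bar y)$ such that
$$\sigma_k-\tau_k\to\nu,\qquad\langle\sigma_k,w^\pm\rangle\to\nu_+[w^\pm],\qquad\langle\tau_k,w^\pm\rangle\to\nu_-[w^\pm].$$

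*Proof.* Let $T:=P+Q+R<\infty$. We claim that $(\nu,T)$ lies in the closure of the convex cone
$$Z:=\{(\sigma-\tau,t):\sigma,\tau\in\mathcal M(\bar y),\ t\ge\langle\sigma+\tau,|w|\rangle\}\subset V^\star\times\mathbb R.$$
Otherwise, there are $z\in V$ and $r\in\mathbb R$ with $\langle\nu,z\rangle>rT$ and $\langle\eta,z\rangle\le rt$ for all $(\eta,t)\in Z$. Then $r\ge0$, and $\langle\mu,r|w|\pm z\rangle\ge0$ for all $\mu\in\mathcal M(\bar y)$. By (2.1) and the bipolar theorem, $|z|\le r|w|$ q.e. on $\mathcal A$. Hence, $z$ agrees q.e. on $\mathcal A$ with
$$\hat z:=(z^+\wedge rw^+)+(z^+\wedge rw^-)-(z^-\wedge rw^+)-(z^-\wedge rw^-).$$
This gives $\langle\nu,z\rangle=\langle\nu,\hat z\rangle\le rT$, a contradiction.

Thus, we find $\sigma_k,\tau_k\in\mathcal M(\bar y)$ with $\sigma_k-\tau_k\to\nu$ and $\limsup\langle\sigma_k+\tau_k,|w|\rangle\le T$. For $0\le z\le w^\pm$ we have $\langle\nu,z\rangle\le\liminf\langle\sigma_k,w^\pm\rangle$. So $\liminf\langle\sigma_k,w^\pm\rangle\ge\nu_+[w^\pm]$, and similarly $\liminf\langle\tau_k,w^\pm\rangle\ge\nu_-[w^\pm]$. The four lower bounds add up to $T$. Therefore, each of the four sequences converges to its bound. ∎

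We can now prove the main result.

**Theorem 4.5.** Assume (H). Let $(\bar y,\bar\lambda)\in\mathbb K$, $(\nu,w)\in V^\star\times V$, $a,b\ge0$ and $c\in\mathbb R$. Then $(a,b,c)\in\mathcal D(\bar y,\bar\lambda;\nu,w)$ if and only if
$$(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda)\qquad\text{and}\qquad2Q-ab\le c\le\min\{ab-2P,-\langle\nu,w\rangle\}.$$

*Proof.* Necessity is Theorem 3.1. Conversely, assume the two conditions. Then $P,Q,R$ are finite.

**Step 1** (Reduction to $a=b>0$)**:** If $ab=0$, the inequalities force $P=Q=c=0$. They are then also satisfied by $(a+1/k,b+1/k,0)$. By Lemma 2.2, it suffices to treat the case $ab>0$.

By (2.3), the scaling $(\nu,w)\mapsto(t\nu,w/t)$ with $t>0$ preserves Fréchet normals. It maps a defect $(a,b,c)$ to $(ta,b/t,c)$ and leaves $P$, $Q$ and $\langle\nu,w\rangle$ unchanged. So we may assume $a=b>0$.

**Step 2** (Choice of $\theta$)**:** Set $p:=(a^2-c)/2$ and $q:=(a^2+c)/2$. By (2.8), our inequalities read
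$$p\ge P,\qquad0\le q-Q\le R+p-P.$$
We fix $\theta\in[0,1]$ with $q=Q+\theta(R+p-P)$.

**Step 3** (Perturbation of the data)**:** To produce the surplus $p-P$, we create a small non-polar set on which the state vanishes and $w$ is positive.

Let $\sigma_k,\tau_k$ be given by Lemma 4.4. Choose $L>0$ such that $\{\bar y+|w|<L\}$ is non-polar. By (H), this set contains non-polar compact sets $E_k$ whose potentials and measures $e_k,\pi_k$ from (D4) satisfy
$$(1+\|\sigma_k+\tau_k\|)\,\|e_k\|\le2^{-k}.$$
We define
$$y_k:=(\bar y-Le_k)^+,\qquad w_k:=w+L(2e_k-1)^+,\qquad\lambda_k:=\bar\lambda|_{\{e_k\le1/2\}}.$$
Then $(y_k,\lambda_k)\in\mathbb K$, $\langle\lambda_k,|w_k|\rangle=0$ and $\sigma_k,\tau_k\in\mathcal M(y_k)$. Further, $y_k\to\bar y$, $w_k\to w$ and $\langle\sigma_k+\tau_k,|w_k-w|\rangle\to0$.

Next, we check $\lambda_k\to\bar\lambda$. The capacities of the sets $\{e_k>1/2\}$ are summable, so quasi-every point lies in only finitely many of them. By dominated convergence, $\zeta_k:=\lambda_k-\bar\lambda\rightharpoonup0$. Since $0\le\zeta_k\le-\bar\lambda$, we obtain
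$$\|\zeta_k\|^2=\langle\zeta_k,A^{-1}\zeta_k\rangle\le\langle-\bar\lambda,|A^{-1}\zeta_k|\rangle\to0.$$

Finally, $y_k=0$ and $w_k>0$ hold q.e. on $E_k$. Hence, a non-negative multiple $\rho_k$ of $\pi_k$ satisfies
$$\rho_k\in\mathcal M(y_k),\qquad\langle\rho_k,w_k^+\rangle=p-P,\qquad\langle\rho_k,w_k^-\rangle=0.$$

**Step 4** (Conclusion)**:** We apply Lemma 4.3 to $(y_k,\lambda_k)$, the measures $\sigma_k+\rho_k$ and $\tau_k+\rho_k$, the number $\theta$ and the function $w_k$. It gives
$$\big(\sqrt{p_k+q_k},\sqrt{p_k+q_k},q_k-p_k\big)\in\mathcal D(y_k,\lambda_k;\sigma_k-\tau_k,w_k),$$
where
$$\begin{aligned}p_k&=\langle\sigma_k,w_k^+\rangle+\langle\tau_k,w_k^-\rangle+p-P\ \to\ p,\\ q_k&=\langle\sigma_k,w_k^-\rangle+\theta\big(\langle\tau_k,w_k^+\rangle+p-P\big)\ \to\ q.\end{aligned}$$
These triples converge to $(a,a,c)$, and Lemma 2.2 completes the proof. ∎

## 5. Consequences and sharpness

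### 5.1. The limiting normal cone and its variants

**Corollary 5.1.** Assume (H), and let $(\bar y,\bar\lambda)\in\mathbb K$.

(a) $\mathcal N_{\mathbb K}(\bar y,\bar\lambda)=\{(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda):P<\infty\}$.

(b) For each $(\nu,w)$ in this cone, the minimum of $\liminf\|\nu_n-\nu\|\,\|w_n-w\|$ over all sequences (1.1) equals $P+Q$.

(c) We have $\{\nu\}\times V\subset\mathcal N_{\mathbb K}(0,0)$ if and only if $\nu\in V_+^\star-V_+^\star$.

*Proof.* The inequalities (1.3) imply $ab\ge P+Q$. Conversely, if $P<\infty$, then (2.8) shows that they hold for $ab=P+Q$ and $c=Q-P$. This proves (a) and (b).

By (a), the inclusion in (c) holds if and only if $\nu_+[g]<\infty$ for all $g\in K$. This is clear for $\nu\in V_+^\star-V_+^\star$. Conversely, if $\nu_+[\cdot]$ is finite, the Riesz–Kantorovich theorem extends it to a positive linear functional $\sigma\ge\nu$ on $V$. This functional is continuous. Otherwise, there would be $v_k$ with $\|v_k\|\le2^{-k}$ and $\sigma(|v_k|)\ge k$, and $\sigma$ could not be finite at $\sum_k|v_k|$. Thus $\nu=\sigma-(\sigma-\nu)\in V_+^\star-V_+^\star$. ∎

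If $\nu$ is a difference of elements of $V_+^\star$, then $P<\infty$ for every $w$. So part (a) contains Theorem 4.9 and Example 5.1 of [Harder, Wachsmuth, 2018]. Since $H^{-1}(\Omega)$ contains distributions which are not measures, part (c) shows that $\mathcal N_{\mathbb K}(0,0)\ne\mathcal N^{\rm weak}_{\mathbb K}(0,0)$ in their setting.

Next, we consider strong convergence of the normals. The implication from (iv) to (i) below is related to [Wachsmuth, 2016, Section 5], where M-stationarity is derived from an additional convergence assumption.

**Proposition 5.2.** For $(\bar y,\bar\lambda)\in\mathbb K$ and $(\nu,w)\in V^\star\times V$, the following are equivalent, whether or not (H) holds.

(i) $(\nu,w)\in\mathcal N^{\rm M}_{\mathbb K}(\bar y,\bar\lambda)$.

(ii) $(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda)$ and $P=Q=0$.

(iii) There are sequences (1.1) for which both $\nu_n$ and $w_n$ converge strongly.

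(iv) There are sequences (1.1) for which $\nu_n$ or $w_n$ converges strongly.

*Proof.* Clearly, (iii) implies (iv), and (iv) implies (ii) by Theorem 3.1. If $w$ belongs to a cone $\hat{\mathcal K}$ as in (2.6), then this cone contains all $z$ with $-w^-\le z\le|w|$. It also contains all $z$ which vanish q.e. on $\mathcal A$. Hence, (i) implies (ii).

Assume (ii). Let $\hat{\mathcal B}$ and $\hat{\mathcal A}_s$ be the parts of $\mathcal A\setminus\mathcal A_s$ on which $w>0$ and $w=0$, respectively. Since $w=0$ q.e. on $\mathcal A_s$, we have
$$w\in\hat{\mathcal K}=\mathcal T_K(\bar y+w^-)\cap\big(-\mathcal T_K(\bar y+|w|)\big).$$
Let $z\in\hat{\mathcal K}$. By (2.2), $z^+$ is a limit of functions between $0$ and $t_k(\bar y+w^++w^-)$. Each of them is a sum of three non-negative functions bounded by $t_k\bar y$, $t_kw^+$ and $t_kw^-$. So (ii) gives $\langle\nu,z^+\rangle\le0$. In the same way, using $\bar y+w^-$ and $\nu_\pm[w^-]=0$, we get $\langle\nu,z^-\rangle=0$. Thus $\nu\in\hat{\mathcal K}^\circ$, which proves (i).

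By (2.1), $\hat{\mathcal K}^\circ$ is the closure of $\mathcal M(\bar y+|w|)-\mathcal M(\bar y+w^-)$. Lemmas 4.1 and 2.2 now show that $(0,0,0)$ is a defect of $(\nu,w)$, which is (iii). ∎

### 5.2. Coderivatives of the obstacle problem

We recall the definitions from [Mordukhovich, 2006, Section 1.2.1]. Let $\bar u,\xi\in V^\star$. A function $w\in V$ belongs to the normal coderivative $D_N^\star\mathcal S(\bar u)(\xi)$ if there are $u_n\to\bar u$, $\xi_n\rightharpoonup\xi$ and $w_n\rightharpoonup w$ such that $(w_n,-\xi_n)$ is a Fréchet normal to the graph of $\mathcal S$ at $(u_n,\mathcal S(u_n))$. The mixed coderivative $D_M^\star\mathcal S(\bar u)(\xi)$ is obtained by requiring $\xi_n\to\xi$ strongly.

**Corollary 5.3.** Assume (H). Let $\bar y:=\mathcal S(\bar u)$ and $\bar\lambda:=\bar u-A\bar y$. For $w\in V$, put $\nu:=Aw-\xi$. Then
$$\begin{aligned}w\in D_N^\star\mathcal S(\bar u)(\xi)&\iff(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda)\ \text{ and }\ P<\infty,\\ w\in D_M^\star\mathcal S(\bar u)(\xi)&\iff(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(\bar y,\bar\lambda)\ \text{ and }\ P=0.\end{aligned}$$
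In the second case, the possible limits of $\|w_n-w\|^2$ form exactly the interval $[Q,Q+R]$.

*Proof.* The map $\mathcal S$ is Lipschitz continuous, and its graph is the image of $\mathbb K$ under the isomorphism $(y,\lambda)\mapsto(Ay+\lambda,y)$. Hence, the sequences in the definition correspond to the sequences (1.1) via $\nu_n=Aw_n-\xi_n$. The first claim follows from Corollary 5.1.

Under (1.2), we have $\|\xi_n-\xi\|^2\to a^2+b^2-2c$. Since $c\le ab$, this limit vanishes if and only if $a=b$ and $c=b^2$. For such triples, (2.8) turns (1.3) into $P=0$ and $Q\le b^2\le Q+R$. ∎

The condition $P=0$ says that $\langle\nu,z\rangle\le0$ for every $z$ which lies pointwise between $0$ and $w$. It is the pointwise form of the sign condition of C-stationarity. For $H_0^1(\Omega)$, the related Bouligand generalized derivatives of $\mathcal S$ are described through capacitary measures in [Rauls, Wachsmuth, 2020].

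### 5.3. Necessity of the capacity condition

**Theorem 5.4.** If (H) fails, then the equivalence in Theorem 4.5 is false at $(\bar y,\bar\lambda)=(0,0)$.

*Proof.* There are a non-polar quasi-open set $O$ and $\delta>0$ such that every compact subset of $O$ is polar or has capacity at least $\delta$. After removing a polar set, $O$ is Borel, see Lemma A.2. By inner regularity, the same alternative holds for all Borel subsets of $O$. Since $\operatorname{cap}(\{|v|>t\})\le\|v\|^2/t^2$, we obtain
$$|v|\le\delta^{-1/2}\|v\|\quad\text{q.e. on }O\qquad\text{for all }v\in V.\tag{5.1}$$

By Lemma A.2 and scaling, there is $w\in K$ which vanishes q.e. outside $O$ and has $z:=(w-1)^+\neq0$. Let $\nu:=w\,m\in V_+^\star$. Then $(\nu,w)\in\mathcal N^{\rm weak}_{\mathbb K}(0,0)$, $P=\langle\nu,w\rangle$ and $Q=0$. For $0<b<\sqrt\delta$, the triple $(P/b,b,-P)$ satisfies (1.3).

Suppose that this triple is a defect. For large $n$, (5.1) gives $0\le z\le w_n^+$, and so $\langle\nu_n,z\rangle\le0$ by (2.4). This contradicts $\langle\nu,z\rangle>0$. ∎

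**Example 5.5.** Let $V=\widetilde H^s(\Omega)$ with $0<s<1$, or $V=H_0^1(\Omega)$ with $s=1$. If $2s\le d$, then Theorem 4.5 applies. If $2s>d$, then $\mathcal N_{\mathbb K}=\mathcal N^{\rm M}_{\mathbb K}$ at every point of $\mathbb K$.

*Proof.* Let $2s>d$. Then $V$ embeds compactly into $C(\bar\Omega)$, so $w_n\to w$ uniformly in (1.1). Let $-w^-\le z\le|w|$ and $\varepsilon>0$. For large $n$, the function $z_\varepsilon:=(z-\varepsilon)^+-(-z-\varepsilon)^+$ lies between $-w_n^-$ and $|w_n|$. By (2.4), $\langle\nu,z_\varepsilon\rangle\le0$. Letting $\varepsilon\downarrow0$ gives $P=Q=0$. The claim follows from Theorem 3.1 and Proposition 5.2. ∎

## 6. Conclusion

For symmetric regular Dirichlet spaces with compact embedding into $L^2$, we have shown that the inequalities (1.3) describe all defects of limiting normals to $\mathbb K$ if and only if (H) holds. In that case, the limiting normal cone, C-stationarity and M-stationarity correspond to $P<\infty$, $P=0$ and $P=Q=0$, respectively.

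Our proofs use the Hilbert space structure and the symmetry of $\mathcal E$. We have not treated $W^{1,p}_0(\Omega)$ for $p\ne2$, or the mixed coderivative for non-symmetric operators. If (H) fails, Theorem 3.1 and Proposition 5.2 remain valid, but we have no general formula for the set of defects.

## A. Auxiliary results

**Lemma A.1.** The statements (2.1), (2.2) and (2.3) hold.

*Proof.* The radial cone $\mathcal R_K(y)=K-[0,\infty)y$ has the polar $-\mathcal M(y)$. By (D2), the elements of its closure $\mathcal T_K(y)$ are non-negative q.e. on $\{y=0\}$. The reverse inclusion follows from (D3) and the bipolar theorem. This proves (2.1).

In the situation of (2.2), we have $-z\in\mathcal T_K(y)$. Take $u_k\in\mathcal R_K(y)$ with $u_k\to-z$, and put $z_k:=u_k^-$.

If $z\in\mathcal K:=\mathcal K(y,\lambda)$, we apply (2.2) to $z^-$. The functions $z^+-z_k$ show that $\mathcal K$ is the closure of $\mathcal R_K(y)\cap\lambda^\perp$.

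Let $(\nu,w)$ be a Fréchet normal. Testing with $(y+tz,\lambda)$ for $z\in\mathcal R_K(y)\cap\lambda^\perp$ and small $t>0$ gives $\nu\in\mathcal K^\circ$. Testing with $(y,\lambda+t(\eta-\lambda))$ for $\eta\in-\mathcal M(y)$ gives $w\in\mathcal T_K(y)\cap\lambda^\perp=\mathcal K$.

Conversely, let $(y_n,\lambda_n)\in\mathbb K$ with $0<t_n:=\|y_n-y\|+\|\lambda_n-\lambda\|\to0$. Along a subsequence, $(y_n-y,\lambda_n-\lambda)/t_n\rightharpoonup(v,\eta)$. The non-negative numbers $-\langle\lambda,y_n\rangle$ and $-\langle\lambda_n,y\rangle$ have the sum $\langle\lambda_n-\lambda,y_n-y\rangle\le t_n^2$. Hence, $v\in\mathcal T_K(y)\cap\lambda^\perp=\mathcal K$. For $z\in\lambda^\perp$ with $z\ge-ry$ and $r>0$, we get $\langle\lambda_n-\lambda,z\rangle\le rt_n^2$. Thus $\eta\in\mathcal K^\circ$. So $\langle\nu,v\rangle+\langle\eta,w\rangle\le0$ for every $(\nu,w)\in\mathcal K^\circ\times\mathcal K$, which proves (2.3). ∎

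**Lemma A.2.** Let $O$ be a non-polar quasi-open set. Removing a suitable polar set from $O$ leaves a Borel set, and some $g\in K\setminus\{0\}$ vanishes q.e. outside $O$. If all points are polar, then (H) holds.

*Proof.* Let $G_k$ be open sets such that $O\cup G_k$ is open and $\operatorname{cap}(G_k)\to0$. Then $G:=\bigcap_kG_k$ is polar, and $O\setminus G=\bigcap_k(O\cup G_k)\setminus G$ is Borel. By inner regularity, $O$ contains a non-polar compact set $E$.

Choose $k$ and $u\in K$ with $u\ge1$ q.e. on $G_k$ and $\|u\|^2<\operatorname{cap}(E)$. By regularity of the form, there is $\varphi\in V\cap C_c(O\cup G_k)$ with $0\le\varphi\le1$ and $\varphi=1$ on $E$. Then $g:=(\varphi-u)^+$ vanishes q.e. outside $O$. It is nonzero because $u\ge1$ cannot hold q.e. on $E$.

Finally, let all points be polar and let $\delta>0$. By outer regularity, $E$ is covered by finitely many closed balls of capacity less than $\delta$. One of them meets $E$ in a non-polar compact set. ∎
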